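# A SECOND FOLD FOR HESSIAN SKETCHING: WHAT ONE BATCH OF HESSIAN–VECTOR PRODUCTS CAN DEBIAS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Averages of stable shifted inverses of a Gaussian Hessian sketch are biased once the regularization falls below a threshold $\mu_0$ called the fold. Finite-time filtering reduces this bias for gradients carried by a few large eigenvalues. We study how much further any worker can go with the same $m$ Hessian–vector products, requested in one batch. We work in the limit $d/m\to\gamma$, with finitely many large eigenvalues over a tail of known law, and the server averages $q$ iid workers. An explicit worker that also uses the Gram matrix of its products has vanishing bias and mean-squared error $O(1/q)$ for every gradient, well below the fold. For a fixed tail law with infinite support and large $\gamma$, it lowers the critical regularization from order $\gamma^{1/2}$ to order $\gamma^{1/4}$. We prove that this second fold is optimal, including its leading constant. Beyond it, no measurable worker rule has error $O(1/q)$ for a Gaussian gradient and random eigenvectors, even if its queries depend on the gradient. Both bounds extend to block Krylov workers of any fixed depth, with a threshold given by a Christoffel function of the tail. For tails whose density has an integrable reciprocal, we also bound the exponent of $q$ beyond the threshold. As $\gamma\to\infty$, using the products doubles it.

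## 1 INTRODUCTION

A regularized Newton step solves $Ad_\star=g$, where $A=H+\lambda I$, $H\succeq0$ is a $d\times d$ Hessian and $g$ is the gradient. In parallel Hessian sketching, each of $q$ workers draws $S\in\mathbb R^{m\times d}$, obtains $HS^\top$ from one batch of $m$ Hessian–vector products (HVPs), and forms $B=SHS^\top$. It returns $S^\top f(B)Sg$ for a scalar filter $f$, and the server averages the results.

A stable shifted inverse has the correct limiting mean only when $m$ exceeds $d_2(\lambda)=\operatorname{tr}H^2A^{-2}$ (LeJeune et al., 2024). Equivalently, $\lambda$ must exceed the fold $\mu_0$, where $d_2(\mu_0)=m$. Anonymous (2026) introduced finite-time Hessian sketching (FT) for the range $\lambda<\mu_0$. Suppose the gradient lies on a head of eigenvalues of size at least $\theta_{\min}$, over a tail of high effective rank, and put $\zeta=\mu_0/\theta_{\min}$. Then FT lowers the loss of the mean direction from $\Omega(\zeta^2)$ to $O(\zeta^4\log^2(1/\zeta))$.

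An FT worker keeps the products $HS^\top$ in memory so that the server can score candidate directions. Its direction depends on them only through $B$. The same products also give $SH^2S^\top$, and hence a sketch of every quadratic polynomial in $H$. We show that this moves the barrier by a power of the aspect ratio, and that no other use of the products moves it further to leading order.

**Contributions.** All results concern the proportional limit and averages of iid workers.

- **Vanishing bias below the fold.** Let $\bar h$ bound the tail. If $\sqrt{\mu_0\bar h}\le\lambda\le\mu_0$ and $\zeta\le1/4$, a closed-form worker with the same HVPs as FT has zero limiting bias for every gradient. We compute its limiting variance (Theorem 3.1 and Corollary 3.2).
- **A matching lower bound for all workers.** For every tail law with infinite support, we locate the critical value of $\sqrt{d/m}$ for mean-squared error $O(1/q)$, up to an additive constant that does not depend on $\lambda$. The lower bound uses a Gaussian gradient and random eigenvectors. It allows nonlinear rules and gradient-dependent queries (Theorem 3.3).
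- **Rates beyond the threshold.** If the tail density has an integrable reciprocal and $\gamma$ is large, the best error lies between two powers of $q$ whose exponents agree to leading order. The exponent for one batch of HVPs is asymptotically twice that of the best rule based on the sketched Hessian (Theorem 3.4).

## 2 RELATED WORK

Dereziński et al. (2020) and Romanov et al. (2025) debias averaged Newton directions by changing the local regularization. LeJeune et al. (2024) derive first- and second-order equivalents for sketched inverses, and also treat negative shifts and orthogonal sketches. The case $r(h)=-h/\lambda$ of Theorem 3.1 corresponds to their equivalents. Anonymous (2026) is the closest work, and Appendix A follows its use of spectral measures at the sketch columns.

Least-squares residual polynomials are classical preconditioners (Johnson et al., 1983; Saad, 1985), and Nyström preconditioning also exploits the full products $HS^\top$ (Frangella et al., 2023). Query lower bounds such as those of Chewi et al. (2023) and Dereziński et al. (2026) limit the accuracy of a single algorithm. Our lower bound limits the mean of a worker whose individual output may be very inaccurate.

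Lu (2026) obtains minimax exponents for linear functionals in regression, using contour integrals of resolvents and a two-constants trade-off. We use these two devices to pass from responses to rates. The repeated integration by parts in Appendix B is a finite-dimensional relative of the conjugate variables of Voiculescu (1998). What is new here is the lower threshold obtained by sketching a residual polynomial, and the proof of its optimality, which shows that every worker of bounded variance has a holomorphic limiting response.

## 3 THEORY

**Standing assumptions.** (A1) The regularization $\lambda>0$ is fixed, and $d,m\to\infty$ with $d/m\to\gamma>1$. (A2) The eigenvalues $h_i$ of $H$ lie in $\mathcal I=[\underline h,\bar h]$, where $0\le\underline h<\bar h$, except for a fixed finite head above $\bar h$, which may be empty. Their empirical law converges to $\tau$. We write $\Sigma$ for the union of $\mathcal I$ and the head. (A3) Given $(H,g)$, the workers return iid copies of a vector $D$, and the server forms their average $\overline D$. Proofs are in Appendices A–C.

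### 3.1 Workers and loss

A *worker of order* $n\ge1$ chooses $S\in\mathbb R^{m\times d}$ as any measurable function of $g$ and private randomness. It observes

$$SH^jS^\top\quad(0\le j\le n),\qquad H^jS^\top\quad(0\le j\le\lfloor n/2\rfloor),$$

and returns any measurable function of what it knows. Its rule may depend on $\lambda$, $q$ and the eigenvalues of $H$.

Order one contains FT and every other rule based on $(S,B,g)$. Order two consists of all workers that make one batch of $m$ HVPs. Order $2k$ corresponds to $k$ block Krylov steps.

We use the mean-squared Newton-energy error

$$\mathcal L_q=\frac{\mathbb E\|\overline D-d_\star\|_A^2}{\mathbb E\|d_\star\|_A^2}.$$

For fixed $(H,g)$, this is the expected relative gap after a unit step on a quadratic. It bounds the expected ray loss of Anonymous (2026). After the best deterministic rescaling, it equals the finite-worker curve in Theorem 3.3 of that paper.

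Lower bounds use the *isotropic model*, in which $H=U\operatorname{diag}(h_i)U^\top$ with $U$ Haar distributed and $g\sim N(0,I/d)$ independent of $U$. In this model let

$$\mathcal E_n(q)=\inf\ \liminf_{d\to\infty}\mathcal L_q,$$

where the infimum is over sequences of rules of order $n$. A lower bound on $\mathcal E_n(q)$ also holds for the worst gradient and eigenbasis.

### 3.2 Residual sketches cross the fold

Let $r$ be a real polynomial of degree at most $n$, and put $W=Sr(H)S^\top$, where $S$ has iid $N(0,1/m)$ entries. For a polynomial $p(h)=\sum_{a<n}p_ah^a$ and a bounded continuous $f$, define

$$M=\sum_{a<n}p_a\,H^{\lceil a/2\rceil}S^\top f(W)\,SH^{\lfloor a/2\rfloor}.\tag{1}$$

A worker of order $n$ can compute $D=Mg$. The *residual worker* takes $r(-\lambda)=1$ and

$$p(h)=\frac{1-r(h)}{h+\lambda},\qquad f(x)=\frac{\alpha-x}{\max\{(\alpha-x)^2,\eta^2\}},\qquad \alpha=1+\gamma\int\frac{r}{1-r}\,d\tau.$$

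Thus $f(W)$ is the inverse of $\alpha I-W$ with a guard $\eta>0$. Write $w_i=g_i^2/\{(h_i+\lambda)g^\top A^{-1}g\}$ for the Newton-energy weights in the eigenbasis of $H$.

**Theorem 3.1 (Mean and variance of the residual worker).** *Suppose that $r(-\lambda)=1$, that $r\ne1$ on $\Sigma$, and that*

$$\Delta=\gamma\int\Big(\frac{r}{1-r}\Big)^2d\tau<1.$$

*For every sufficiently small fixed $\eta$, we have $\|\mathbb EM-A^{-1}\|\to0$ and $\sup_d\mathbb E\|M\|^2<\infty$. If $n\le2$, then uniformly in $g\neq0$,*

$$\mathcal L_q=\frac{\omega}{q}+o(1),\qquad \omega=\frac{\gamma}{1-\Delta}\int\frac{d\tau}{h+\lambda}\ \sum_iw_i\frac{h_i+\lambda}{\{1-r(h_i)\}^2}.\tag{2}$$

For $r=-h/\lambda$ this is the shifted inverse, and $\Delta$ equals $\bar d_2(\lambda)=\lim d_2(\lambda)/m$. From now on $\mu_0$ denotes the limiting fold, the positive solution of $\bar d_2(\mu_0)=1$ when there is one.

**Corollary 3.2 (An explicit quadratic).** *Let $c=\lambda+\bar h$ and $r(h)=h(h-\bar h)/(\lambda c)$. Then $\Delta\le(\bar h/c)^2\,\bar d_2(\lambda)$. If*

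$$\sqrt{\mu_0\bar h}\le\lambda\le\mu_0,\qquad \zeta=\mu_0/\theta_{\min}\le1/4,$$

*then Theorem 3.1 applies. In that case $\omega\le2\gamma/(1-\Delta)$ for every gradient, and $\omega\le16\gamma\zeta^3/(1-\Delta)$ for every gradient on the head.*

In this range of $\lambda$, the $O(\zeta^4\log^2(1/\zeta))$ loss of FT is replaced by zero. Since the bound holds for all gradients, it can be iterated. On a quadratic, each round multiplies the expected gap by at most $2\gamma/\{(1-\Delta)q\}+o(1)$.

### 3.3 No worker passes the second fold

Let $\tau$ have infinite support, and let $v=(v_0,\dots,v_n)$ be its orthonormal polynomials, with $v_0=1$. With $|\cdot|$ the Euclidean norm, put

$$\Phi_n=|v(-\lambda)|,\qquad\Lambda_n=\max_{h\in\mathcal I}|v(h)|.$$

By Cauchy–Schwarz, $\Phi_n^{-2}$ is the Christoffel function

$$\Phi_n^{-2}=\min\Big\{\int r^2\,d\tau:\ \deg r\le n,\ r(-\lambda)=1\Big\}.\tag{3}$$

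**Theorem 3.3 (Threshold for arbitrary workers).** *Let $\tau$ have infinite support.*

*(i) If $\sqrt\gamma<\Phi_n-\Lambda_n$, then a residual worker of order $n$ satisfies Theorem 3.1. In particular, $\mathcal E_n(q)=O(1/q)$.*

*(ii) If $\sqrt\gamma>\max\{\Phi_n,\Lambda_n\}+\Lambda_n$, then $q\,\mathcal E_n(q)\to\infty$ as $q\to\infty$. In particular, no sequence of order-$n$ rules has both vanishing mean-squared bias and bounded variance in the isotropic model.*

*(iii) If, in addition to the condition in (ii), $\tau$ dominates a positive multiple of Lebesgue measure on some interval, then $\mathcal E_n(q)\ge c_0q^{-\beta}$ for some $c_0>0$ and $\beta<1$.*

When $\Phi_n\gg\Lambda_n$, the critical sketch size is therefore $(1+O(\Lambda_n/\Phi_n))\,d/\Phi_n^2$. By (3), this is to leading order the least squared Frobenius norm of a degree-$n$ residual $r(H)$ on the tail.

**The second fold.** Fix $\tau$, and let $\pi_n$ be the $L^2(\tau)$ norm of its monic orthogonal polynomial of degree $n$. The quantity $\Phi_n$ increases with $\lambda$ and is asymptotic to $\lambda^n/\pi_n$, while $\Lambda_n$ does not depend on $\lambda$. Define

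$$\mu_n=(\pi_n^2\gamma)^{1/(2n)},\qquad n\ge1.$$

For each $\varepsilon>0$ and all large $\gamma$, part (i) holds when $\lambda\ge(1+\varepsilon)\mu_n$, and part (ii) holds when $\lambda\le(1-\varepsilon)\mu_n$. The original fold satisfies $\mu_0\sim(\gamma\int h^2d\tau)^{1/2}$. Rules based on the sketched Hessian therefore improve it only by a constant factor. One batch of HVPs reaches $\mu_2=\pi_2^{1/2}\gamma^{1/4}$.

**Why the bound holds for every rule.** The sketch column at eigenvalue $h$ enters the observed small matrices only through $v(h)$. Gaussian integration by parts expands the worker's mean response in powers of $v(h)$. We bound the coefficients of degree $j$ by a multiple of $(\sqrt\gamma-\Lambda_n)^{-j}$, using only the worker's second moment. The response is thus holomorphic where $|v|<\sqrt\gamma-\Lambda_n$. If this region contains $[-\lambda,\bar h]$, the response cannot equal $1/(h+\lambda)$.

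### 3.4 The products double the worker exponent

The next result allows an ill-conditioned tail. Let $\kappa=(\bar h+\lambda)/(\underline h+\lambda)$ and $\varrho=(\sqrt\kappa+1)/(\sqrt\kappa-1)$.

**Theorem 3.4 (Rates beyond the threshold).** *Suppose that $\tau$ has a density whose reciprocal is integrable on $\mathcal I$, and that $\sqrt\gamma>\Lambda_n(1+\varrho^n)$. Put*

$$\beta_-=\frac{n\log\varrho}{\log(2\sqrt\gamma+3)},\qquad \beta_+=\frac{n\log\varrho}{\log(\sqrt\gamma/\Lambda_n-1)}<1.$$

*For every $\beta>\beta_+$ there are $c_0,C>0$ such that $c_0q^{-\beta}\le\mathcal E_n(q)\le Cq^{-\beta_-}$ for all $q\ge1$.*

For fixed $\tau$, $\lambda$ and $n$, both exponents are asymptotic to $2n\log\varrho/\log\gamma$ as $\gamma\to\infty$. The exponent at order two is thus asymptotically twice the best exponent at order one.

## 4 RESIDUAL HESSIAN SKETCHING

**Worker.** For the quadratic of Corollary 3.2, the worker computes $P=HS^\top$ and returns

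$$D=(cS^\top-P)\,\big(\lambda c\alpha I+\bar h\,SP-P^\top P\big)^{-1}Sg,$$

with the inverse guarded as in Section 3.2. The server averages and takes a unit step.

**Parameters and cost.** The worker needs $\bar h$, the shift $\alpha$ and a small guard. Like the explicit FT pair, these depend on the spectrum. It uses $m$ HVPs, $O(md)$ storage and one $m\times m$ eigendecomposition, and it sends one vector. Forming $P^\top P$ costs the same order as forming $B$. Unlike the FT operator, $M$ need not be symmetric or positive semidefinite.

## 5 A WORKED EXAMPLE

Let $\tau$ be uniform on $[1,3]$ and $\lambda=2$. Then $\bar d_2(\lambda)=\gamma\{19/15-2\log(5/3)\}$. The $v_a$ are normalized Legendre polynomials, so $\Lambda_n=n+1$, $\Phi_1^2=49$ and $\Phi_2^2=2810.25$. Table 1 evaluates the fold condition and Theorem 3.3.

Table 1: **Aspect ratios $d/m$ at which error $O(1/q)$ is attainable for all gradients.** Every row uses one batch of $m$ HVPs.

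| Worker class | Attainable below | Impossible above |
|---|---|---|
| Stable shifted inverse | 4.08 | 4.09 |
| All rules based on $(S,B,g)$ | 25 | 81 |
| All rules based on $(S,HS^\top,g)$ | 2501 | 3138 |

Here the products allow a sketch more than 600 times smaller than the fold requires, and more than 30 times smaller than any rule based on the sketched Hessian requires.

## 6 CONCLUSION

The products that a sketching worker already stores allow it to recover the mean Newton direction below the fold. For a fixed tail of infinite support and large aspect ratio, a Christoffel function gives the limit of this improvement, and a single small inverse attains it to leading order. The results take $d\to\infty$ before $q\to\infty$. The lower bounds do not cover gradients confined to the head, a scale or filter selected after seeing the worker pool, coordinated workers, or adaptive queries other than block Krylov steps.

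## A MEAN AND VARIANCE OF RESIDUAL SKETCHES

By Gaussian invariance we take $H$ diagonal. Let $s_i$ be the columns of $S$, and put $r_i=r(h_i)$, so that $W=\sum_ir_is_is_i^\top$. We use the standard bound $\Pr\{\|S\|>1+\sqrt{d/m}+t\}\le e^{-mt^2/2}$. In particular, every moment of $\|S\|$ is bounded in $d$.

### A.1 Limiting spectral measures

For any real polynomial $r$ and $u\notin r(\mathcal I)$, put

$$\psi(u)=u+\gamma\int\frac{ur}{u-r}\,d\tau,\qquad\Delta(u)=\gamma\int\frac{r^2}{|u-r|^2}\,d\tau.$$

We import the theorem of Silverstein & Bai (1995), which allows weights $r_i$ of either sign. For $z$ in the upper half-plane $\mathbb C^+$, the equation $\psi(u)=z$ has a unique solution $u(z)\in\mathbb C^+$, and $m^{-1}\operatorname{tr}(z-W)^{-1}\to1/u(z)$ almost surely.

**Lemma A.1 (Measure at a sketch column).** *Let $j=j(d)$ satisfy $r_j\to t$. There is a probability measure $\nu_t$, depending on the sequence only through $t$, such that*

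$$s_j^\top f(W)s_j\to\int f\,d\nu_t$$

*in every $L^k$, $k<\infty$, for every bounded continuous $f$. If $u_0\notin r(\mathcal I)\cup\{t\}$ and $\Delta(u_0)<1$, then*

$$\int\frac{d\nu_t(x)}{\psi(u_0)-x}=\frac1{u_0-t}.\tag{4}$$

*If $u_0$ is real, then $\nu_t$ vanishes on a neighbourhood of $\psi(u_0)$. One neighbourhood serves for all $t$ in a compact set that avoids $u_0$.*

*Proof.* Let $G=(z-W)^{-1}$, and let superscripts denote the removal of columns. Removing a column changes the normalized trace by $O(1/m)$. Independence therefore gives $s_j^\top G^{(j)}s_j\to1/u(z)$ in probability. By the Sherman–Morrison formula,

$$s_j^\top Gs_j=\frac{s_j^\top G^{(j)}s_j}{1-r_js_j^\top G^{(j)}s_j}\to\frac1{u(z)-t}.$$

The spectral measure of $W$ at $s_j$ has mass $|s_j|^2\to1$, and its support is bounded in probability. It therefore converges weakly in probability to a probability measure $\nu_t$ with this transform. The bound $|s_j^\top f(W)s_j|\le\|f\|_\infty|s_j|^2$ gives convergence in $L^k$.

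A direct computation gives $\operatorname{Im}\psi(u)=\{1-\Delta(u)\}\operatorname{Im}u$. For $u_0\in\mathbb C^+$, uniqueness then yields $u(\psi(u_0))=u_0$, which is (4). Conjugation covers the lower half-plane.

For real $u_0$ we have $\psi'(u_0)=1-\Delta(u_0)>0$. The local inverse of $\psi$ thus continues $u(z)$ across the real axis near $\psi(u_0)$, with real values close to $u_0$. Stieltjes inversion gives the gap in $\nu_t$, and continuity gives (4). □

### A.2 Proof of Theorem 3.1

*Step 1: the mean.* Let $N=S^\top f(W)S$. Changing the sign of a column preserves $W$. Hence $\mathbb EN$ is diagonal, and $\mathbb EN_{ij}N_{ij'}=0$ for $j\neq j'$.

Apply Lemma A.1 with $u_0=1$, so that $\psi(1)=\alpha$. Take $\eta$ so small that $[\alpha-\eta,\alpha+\eta]$ lies in the gap for all $t\in r(\Sigma)$. Then $N_{jj}-1/(1-r_j)\to0$ in $L^2$. The convergence is uniform in $j$, since every sequence $r_{j(d)}$ has a convergent subsequence. Thus $\mathbb EM$ is diagonal, with entries

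$$p(h_j)\,\mathbb EN_{jj}=(h_j+\lambda)^{-1}+o(1).$$

The second moment is bounded because $\|M\|\le C\|S\|^2/\eta$.

*Step 2: off-diagonal resolvent entries.* Fix $z=\alpha+\mathrm i\varepsilon$ and write $u=u(z)$. For $i\neq j$, two uses of the resolvent identity give

$$s_i^\top Gs_j=(1+r_is_i^\top Gs_i)\,(1+r_js_j^\top G^{(i)}s_j)\,s_i^\top G^{(ij)}s_j.$$

The first two factors differ from $u/(u-r_i)$ and $u/(u-r_j)$ by $o(1)$ in every $L^k$, uniformly in $i,j$. The variable $\sqrt m\,s_i^\top G^{(ij)}s_j$ has bounded moments. Its second absolute moment is

$$m^{-1}\mathbb E\|G^{(ij)}\|_F^2=-\frac1{m\varepsilon}\,\mathbb E\operatorname{Im}\operatorname{tr}G^{(ij)}\to\frac{\operatorname{Im}u}{\varepsilon|u|^2}.$$

For any continuous $\phi\ge0$, it follows that

$$\sum_{i\ne j}\phi(h_i)\,\mathbb E|s_i^\top Gs_j|^2=\frac{\gamma|u|^2\operatorname{Im}u}{\varepsilon|u-r_j|^2}\int\frac{\phi\,d\tau}{|u-r|^2}+o(1).$$

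*Step 3: the real axis.* By Lemma A.1, $|(G-f(W))s_j|^2$ is at most $\varepsilon^2/\eta^4$, up to a term that vanishes in $L^2$. Replacing $G$ by $f(W)$ therefore changes the square root of the last sum by $O(\varepsilon)+o(1)$. As $\varepsilon\to0$, we have $u\to1$ and $\operatorname{Im}u/\varepsilon\to1/\psi'(1)=1/(1-\Delta)$. Hence, uniformly in $j$,

$$\sum_{i\ne j}\phi(h_i)\,\mathbb EN_{ij}^2=\frac{\gamma}{(1-\Delta)(1-r_j)^2}\int\frac{\phi\,d\tau}{(1-r)^2}+o(1).$$

For $n\le2$ we have $M=p(H)N$. With $\phi=(h+\lambda)p^2$, Step 1 gives

$$\mathbb E\|(M-\mathbb EM)g\|_A^2=\sum_jg_j^2\sum_{i\neq j}\phi(h_i)\,\mathbb EN_{ij}^2+o(|g|^2).$$

Finally $\phi/(1-r)^2=1/(h+\lambda)$, and averaging divides the variance by $q$. This proves (2). □

### A.3 Proof of Corollary 3.2

We have $1-r=(h+\lambda)(c-h)/(\lambda c)$. On $\mathcal I$, $r\le0$ and

$$\Big|\frac r{1-r}\Big|=\frac h{h+\lambda}\cdot\frac{\bar h-h}{c-h}\le\frac h{h+\lambda}\cdot\frac{\bar h}c.$$

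This gives the bound on $\Delta$. If $\lambda\le\mu_0$, then $h/(h+\lambda)\le(\mu_0/\lambda)\,h/(h+\mu_0)$, so $\bar d_2(\lambda)\le(\mu_0/\lambda)^2$. With $\mu_0\bar h\le\lambda^2$ we obtain $\Delta\le(\lambda/c)^2<1$.

The hypotheses also give $\bar h\le\lambda$, so $c\le2\lambda\le2\mu_0$. Every head eigenvalue $\theta$ is at least $2c$. Hence $r(\theta)\neq1$ and

$$\frac{\theta+\lambda}{\{1-r(\theta)\}^2}=\frac{\lambda^2c^2}{(\theta+\lambda)(\theta-c)^2}\le\frac{4\lambda^2c^2}{\theta^3}\le16\lambda\zeta^3\le\frac\lambda4.$$

On the tail the same ratio is at most $c\le2\lambda$. Substitute these bounds and $\int d\tau/(h+\lambda)\le1/\lambda$ into (2). □

## B THE RESPONSE OF AN ARBITRARY WORKER

Write $\Lambda=\Lambda_n$. Throughout this appendix we fix $\sigma$ with $\Lambda<\sigma<\sqrt\gamma-\Lambda$, and put

$$\Omega=\{z\in\mathbb C:|v(z)|<\sigma\}.$$

In Sections B.1–B.3, $H$ is diagonal and $S$ has iid $N(0,1/m)$ entries. For polynomials $\phi$ define

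$$X(\phi)=S\phi(H)S^\top,\qquad X=(X(v_0),\dots,X(v_n)),\qquad Y=[v_0(H)S^\top,\dots,v_n(H)S^\top].$$

The matrix $Y^\top Y$ has blocks $X(v_av_b)$. Let $\Gamma_{ab}$ be the blocks of its inverse. For random matrices, write $[K,Z]=m^{-1}\mathbb E\operatorname{tr}KZ$ and $\|Z\|_{(2)}^2=m^{-1}\mathbb E\|Z\|_F^2$.

### B.1 Conditioning of the Krylov matrix

We import the smallest-singular-value bound of Bandeira et al. (2023, Section 3). Let $R$ be a centered, jointly Gaussian $N\times N'$ matrix with $N\ge N'$. Let $a_1^2$ be the norm of the covariance matrix of its entries, and put $a_2^2=\max\{\|\mathbb ER^\top R\|,\|\mathbb ERR^\top\|\}$. With probability at least $1-e^{-t^2}$,

$$s_{\min}(R)\ge\lambda_{\min}(\mathbb ER^\top R)^{1/2}-\|\mathbb ERR^\top\|^{1/2}-C\sqrt{a_1a_2}\,(\log N)^{3/4}-Ca_1t.$$

Let $R$ consist of the tail rows $v(h_i)\otimes s_i$ of $Y$. It is eventually tall, because $\gamma>\Lambda^2\ge\int|v|^2d\tau=n+1$. We have $\|\mathbb ER^\top R-\gamma I\|\to0$, $\|\mathbb ERR^\top\|\le\Lambda^2$ and $a_1^2\le\Lambda^2/m$. Adding the head rows cannot decrease $s_{\min}$.

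Choose $\sigma'\in(\sigma,\sqrt\gamma-\Lambda)$ and define

$$\mathcal G_0=\{\|S\|<\sqrt\gamma+2,\ s_{\min}(Y)>\sigma'\},\qquad \mathcal G_1=\{\|S\|\le\sqrt\gamma+3,\ s_{\min}(Y)\ge\sigma\}.$$

Taking $t$ to be a small multiple of $\sqrt m$ shows that $\Pr(\mathcal G_0^c)$ is exponentially small in $d$.

Both $\|S\|$ and $s_{\min}(Y)$ are $O(1)$-Lipschitz in the Frobenius norm of $S$. Hence $\mathcal G_1$ contains the $3\varepsilon_0$-neighbourhood of $\mathcal G_0$ for some fixed $\varepsilon_0>0$. Convolve the indicator of the $\varepsilon_0$-neighbourhood of $\mathcal G_0$ with a smooth product density of coordinate radius $\varepsilon_0/\sqrt{md}$. This gives a smooth cutoff $\chi(S)\in[0,1]$ that equals one on $\mathcal G_0$ and is supported in $\mathcal G_1$. Its partial derivatives of each fixed order are bounded by a polynomial in $d$.

### B.2 Integration by parts

Write $\partial_{ci}=\partial/\partial S_{ci}$. For a smooth, compactly supported field $V(S)\in\mathbb R^{m\times d}$, define the $m\times m$ divergence

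$$(\delta V)_{bc}=\sum_i\big(V_{bi}S_{ci}-m^{-1}\partial_{ci}V_{bi}\big).$$

Let $K(X)$ be a smooth, compactly supported $m\times m$ matrix function. Let $\partial_{a,ce}$ denote differentiation in the argument $X(v_a)$ along $e_ce_e^\top+e_ee_c^\top$, and put

$$(\mathcal D_aK)_{eb}=m^{-1}\sum_c\partial_{a,ce}K_{cb}.$$

The chain rule gives $\partial_{ci}K=\sum_{a,e}v_a(h_i)S_{ei}\,\partial_{a,ce}K$. Gaussian integration by parts then yields the exact identity

$$[K,\delta V]=m^{-2}\sum_{b,c,i}\mathbb E\,V_{bi}\,\partial_{ci}K_{cb}=\sum_{a=0}^n\big[\mathcal D_aK,\ Vv_a(H)S^\top\big].\tag{5}$$

To iterate (5), we need a class of test matrices that is closed under the divergence. An *expression* is a fixed finite sum of terms

$$b_d\,P_0\prod_{l=1}^{k}m^{-1}\operatorname{tr}P_l.$$

Here $b_d$ is a bounded deterministic sequence, and each $P_l$ is a fixed, possibly empty, product of matrices $X(\phi)$ and $\Gamma_{ab}$. Expressions are closed under products and transposition, and they have operator norm $O(1)$ on $\mathcal G_1$.

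A sequence of smooth $m\times m$ matrix functions $Z(S)$ is *tame* if it is supported in $\mathcal G_1$, agrees with an expression on $\mathcal G_0$, and has partial derivatives of each fixed order $j\ge0$ bounded by a polynomial in $d$. The matrices $\chi I$ and $\chi X(\phi)$ are tame. If $Z$ is tame, so is $Z\Gamma_{ab}$.

**Lemma B.1 (The divergence is nearly a contraction).** *Let $V$ be a fixed finite sum of fields $ZS\phi(H)$ with $Z$ tame. Then $\delta V$ is tame, and $\|\delta V\|_{(2)}\le\|V\|_{(2)}+o(1)$.*

*Proof.* The conditions on support and derivatives are inherited from $Z$. On the open set $\mathcal G_0$, use

$$\partial_{ci}X(\phi)=\phi(h_i)(e_cs_i^\top+s_ie_c^\top),\qquad\partial_{ci}\Gamma=-\Gamma\,\partial_{ci}(Y^\top Y)\,\Gamma.$$

These show that $\partial_{ci}Z$ is a fixed finite sum of terms of the three forms

$$\tilde\phi(h_i)\,P_1e_cs_i^\top P_2,\qquad\tilde\phi(h_i)\,P_1s_ie_c^\top P_2,\qquad m^{-1}\tilde\phi(h_i)(e_c^\top P_1s_i)\,P_2.$$

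The polynomial $\tilde\phi$ and the expressions $P_1,P_2$ do not depend on $c$ or $i$.

The matrix $\delta(ZS\phi(H))$ equals $ZX(\phi)-m^{-1}\operatorname{tr}\phi(H)\,Z$ minus the matrix with $(b,c)$ entry $m^{-1}\sum_i\phi(h_i)\{(\partial_{ci}Z)s_i\}_b$. The three forms contribute to this last matrix, respectively,

$$P_1\,m^{-1}\operatorname{tr}\{P_2X(\phi\tilde\phi)\},\qquad m^{-1}P_1X(\phi\tilde\phi)P_2^\top,\qquad m^{-2}P_2X(\phi\tilde\phi)P_1^\top.$$

All are expressions, so $\delta V$ is tame.

For a standard Gaussian vector $x$ and a smooth compactly supported field $F$, the Skorokhod isometry (Nualart, 2006, Section 1.3) states that

$$\mathbb E(x^\top F-\operatorname{div}F)^2=\mathbb E|F|^2+\mathbb E\operatorname{tr}\{(\nabla F)^2\}\le\mathbb E|F|^2+\mathbb E\|\nabla F\|_F^2.$$

Apply it with $x$ equal to $\sqrt m$ times row $c$ of $S$, and $F$ equal to row $b$ of $V$. Summing over $b$ and $c$ gives

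$$\|\delta V\|_{(2)}^2\le\|V\|_{(2)}^2+m^{-3}\sum_{c,i}\mathbb E\|\partial_{ci}V\|_F^2.$$

On $\mathcal G_0$, each of the three forms has Frobenius norm $O(1)$, and hence so does $\partial_{ci}V$. Off $\mathcal G_0$, the derivatives are polynomially bounded and the probability is exponentially small. The last term is therefore $O(md/m^3)=o(1)$. □

For a word $w$ over $\{0,\dots,n\}$, define $\mathcal D_{aw}=\mathcal D_a\mathcal D_w$ and $v_{aw}=v_av_w$. The empty word gives the identity and the constant one. Note that $\sum_{|w|=j}|v_w(z)|^2=|v(z)|^{2j}$.

**Lemma B.2 (Removing derivatives).** *For fixed $j$ and tame matrices $(Z_w)_{|w|=j}$,*

$$\Big|\sum_{|w|=j}[\mathcal D_wK,Z_w]\Big|\le\|K\|_{(2)}\Big\{\sigma^{-j}\Big(\sum_{|w|=j}\|Z_w\|_{(2)}^2\Big)^{1/2}+o(1)\Big\}.$$

*The $o(1)$ term does not depend on the smooth, compactly supported function $K$.*

*Proof.* The case $j=0$ is Cauchy–Schwarz. For $|w|=j-1$, set

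$$V_w=[Z_{0w},\dots,Z_{nw}]\,(Y^\top Y)^{-1}Y^\top=\sum_{a,b}Z_{aw}\Gamma_{ab}\,Sv_b(H).$$

Then $V_wv_a(H)S^\top=Z_{aw}$, so (5) gives

$$\sum_a[\mathcal D_{aw}K,Z_{aw}]=[\mathcal D_wK,\delta V_w].$$

Since $s_{\min}(Y)\ge\sigma$ on $\mathcal G_1$, we have $\|V_w\|_{(2)}^2\le\sigma^{-2}\sum_a\|Z_{aw}\|_{(2)}^2$. By Lemma B.1, the matrices $\delta V_w$ are tame and obey the same bound up to $o(1)$. Apply the induction hypothesis to them. □

### B.3 Holomorphic response of a matrix function

**Lemma B.3 (Response series).** *Let $K=K_d(X)$ be measurable $m\times m$ matrix functions with $\limsup\|K\|_{(2)}\le b$. There are a subsequence and a holomorphic function $L$ on $\Omega$ such that, for every polynomial $f$,*

$$[K,X(f)]\to\gamma\int fL\,d\tau,\qquad|L(z)|\le\frac{b}{1-|v(z)|/\sigma}.$$

*Proof.* Smooth compactly supported functions are dense in $L^2$ of the law of $X$. After a change of at most $1/d$ in $\|\cdot\|_{(2)}$, we may assume that $K$ is such a function.

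*Step 1: the coefficients.* Put $c_w^{(d)}=[\mathcal D_wK,\chi I]$. Apply Lemma B.2 with $Z_w=\xi_w\chi I$, where $\xi$ is a deterministic unit vector parallel to $(c_w^{(d)})_{|w|=j}$. This bounds the norm of that vector by $b\sigma^{-j}+o(1)$. Along a diagonal subsequence, $c_w^{(d)}\to c_w$ for every $w$, and

$$\sum_{|w|=j}c_w^2\le b^2\sigma^{-2j}.$$

Define $L=\sum_{j\ge0}\sum_{|w|=j}c_wv_w$. Its $j$th term is at most $b(|v|/\sigma)^j$ in modulus. Hence $L$ is holomorphic on $\Omega$ and satisfies the stated bound.

*Step 2: the expansion.* For $V=\chi S\phi(H)$,

$$\delta V=\chi X(\phi)-m^{-1}\operatorname{tr}\phi(H)\,\chi I-m^{-1}S\phi(H)(\nabla\chi)^\top.$$

The last term is tame and vanishes on $\mathcal G_0$, so its norm is $o(1)$. By Lemma B.2, its pairing with any fixed $\mathcal D_wK$ is $o(1)$. Identity (5), applied to $\mathcal D_wK$ with $\phi=fv_w$, now reads

$$[\mathcal D_wK,\chi X(fv_w)]=c_w^{(d)}\,m^{-1}\operatorname{tr}(fv_w)(H)+\sum_a[\mathcal D_{aw}K,\chi X(fv_{aw})]+o(1).$$

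Also $[K,(1-\chi)X(f)]=o(1)$. Iterating a fixed number $J$ of times gives

$$[K,X(f)]=\gamma\sum_{|w|<J}c_w\int fv_w\,d\tau+\sum_{|w|=J}[\mathcal D_wK,\chi X(fv_w)]+o(1).$$

*Step 3: the remainder.* Gaussian fourth moments give

$$\|X(\phi)\|_{(2)}^2\to\gamma\int\phi^2d\tau+\gamma^2\Big(\int\phi\,d\tau\Big)^2\le(\gamma+\gamma^2)\int\phi^2d\tau.$$

On $\mathcal I$ we have $\sum_{|w|=J}v_w^2\le\Lambda^{2J}$. By Lemma B.2, the modulus of the remainder has limit superior at most

$$b\sqrt{\gamma+\gamma^2}\,(\Lambda/\sigma)^J\|f\|_{L^2(\tau)}.$$

Let $J\to\infty$. □

### B.4 Reduction from arbitrary workers

**Proposition B.4 (Response of any worker).** *In the isotropic model, let $D$ be the output of a sequence of order-$n$ workers with $\limsup\mathbb E|D|^2\le b^2$. There are a subsequence and a holomorphic function $L$ on $\Omega$ such that, for every polynomial $f$,*

$$\mathbb E\langle f(H)g,D\rangle\to\int fL\,d\tau,\qquad|L(z)|\le\frac{\sqrt\gamma\,b\,|v(z)|}{\sigma-|v(z)|}.$$

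*Proof. Step 1: Gaussian queries.* Give the worker one extra query, and rename $m+1$ as $m$. This does not change $\gamma$. Choose an $m\times d$ matrix $O$ with orthonormal rows whose first row is $g^\top/|g|$ and whose row space contains the original queries. We take $O$ to be a measurable function of $g$ and the private randomness.

Let $T$ be lower triangular with $T_{11}=\sqrt{d/m}\,|g|$. Draw its other entries independently, with $mT_{cc}^2\sim\chi^2_{d-c+1}$, $T_{cc}>0$, and $N(0,1/m)$ entries below the diagonal. Put $S=TO$, and let $\mathcal B$ collect $g$, $T$ and the private randomness. Then $S^\top e_1=\sqrt{d/m}\,g$.

The frame $OU$ is uniformly distributed and independent of $\mathcal B$. By the Bartlett decomposition, $\widetilde S=SU$ has iid $N(0,1/m)$ entries. Also, $\widetilde S$ and $\mathcal B$ are conditionally independent given $T$. The matrices $X(\phi)=S\phi(H)S^\top$ are those of Sections B.1–B.3 for the sketch $\widetilde S$. The matrix $T$ is the Cholesky factor of $X(v_0)$.

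Let $k=\lfloor n/2\rfloor$ and $Y_k=[v_a(H)S^\top]_{a\le k}$. The output is a function $D(\mathcal B,X,Y_k)$. Since $2k\le n$, the Gram matrix of $Y_k$ is a function of $X$. Replace $D$ by zero when $s_{\min}(Y_k)<\sigma$. By Section B.1 and Cauchy–Schwarz, this changes $\mathbb E\langle f(H)g,D\rangle$ by $o(1)$.

*Step 2: symmetrization.* Consider the group of orthogonal matrices $Q$ with $QS^\top=S^\top$. Given $\mathcal B$, the map $U\mapsto QU$ preserves the law of $U$. It fixes $X$, and it multiplies both $Y_k$ and $f(H)g$ by $Q$. With Haar measure on this group, define

$$\widetilde D=\int Q^\top D(\mathcal B,X,QY_k)\,dQ.$$

Then $\mathbb E\langle f(H)g,\widetilde D\rangle=\mathbb E\langle f(H)g,D\rangle$ and $\mathbb E|\widetilde D|^2\le\mathbb E|D|^2$. Replacing $Y_k$ by $QY_k$ replaces $\widetilde D$ by $Q\widetilde D$.

The group contains the reflection that fixes the range of $Y_k$ and negates its complement. Hence $\widetilde D=Y_ky$ for some $y=(y_0,\dots,y_k)$, which we take to be zero on the discarded event. It satisfies $\mathbb E|y|^2\le\sigma^{-2}\mathbb E|D|^2$.

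The vector $y$ is invariant under the group. Two matrices with first block $S^\top$ and the same Gram matrix differ by an element of the group. Therefore $y$ depends only on $(\mathcal B,X)$, and

$$\mathbb E\langle f(H)g,\widetilde D\rangle=\sqrt{m/d}\,\sum_{a\le k}\mathbb E\,y_a^\top X(fv_a)e_1.$$

Replace $y$ by $\mathbb E[y\mid\widetilde S]$. This preserves the right side and does not increase $\mathbb E|y|^2$. By the conditional independence in Step 1, the new $y$ is a function of $X$ alone.

*Step 3: from one row to all rows.* Let $\Pi_c$ be the permutation matrix that exchanges coordinates $1$ and $c$. Let $K_a(X)$ be the matrix whose $c$th row is $\{\Pi_c\,y_a(\Pi_cX\Pi_c)\}^\top$. The rows of $\widetilde S$ are exchangeable, so

$$[K_a,X(\phi)]=\mathbb E\,y_a^\top X(\phi)e_1,\qquad\|K_a\|_{(2)}^2=\mathbb E|y_a|^2.$$

Pass to a subsequence on which $\|K_a\|_{(2)}\to b_a$, so that $\sum_ab_a^2\le b^2/\sigma^2$. Lemma B.3 gives a function $L_a$ for each $K_a$. Then $L=\sqrt\gamma\sum_{a\le k}v_aL_a$ has the required limit, and Cauchy–Schwarz gives its bound. □

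## C PROOFS OF THE THRESHOLD AND RATE THEOREMS

Constants in this appendix do not depend on $q$ or on the rule.

### C.1 From loss to analytic continuation

Fix $q$ and a sequence of rules with $\mathcal L_q\to\epsilon<\infty$ along a subsequence. Since $A\succeq\lambda I$ and $\mathbb E\|d_\star\|_A^2\le1/\lambda$,

$$\mathbb E|\overline D-d_\star|^2\le\epsilon/\lambda^2+o(1).$$

The bias–variance decomposition given $(H,g)$ shows that $\mathbb E|D-d_\star|^2\le q\,\mathbb E|\overline D-d_\star|^2$. Proposition B.4 therefore applies with $b=(1+\sqrt{q\epsilon})/\lambda$. For every polynomial $f$,

$$\Big|\int f\Big(L-\frac1{h+\lambda}\Big)d\tau\Big|=\lim\big|\mathbb E\langle f(H)g,\overline D-d_\star\rangle\big|\le\frac{\sqrt\epsilon}{\lambda}\,\|f\|_{L^2(\tau)}.$$

Suppose that $\mathcal U$ is a bounded convex open neighbourhood of $[-\lambda,\bar h]$ with closure in $\Omega$. Polynomials are dense in $L^2(\tau)$, so $F(z)=1-(z+\lambda)L(z)$ satisfies

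$$F(-\lambda)=1,\qquad\|F\|_{L^2(\tau)}\le C\sqrt\epsilon,\qquad\sup_{\mathcal U}|F|\le\mathcal M:=C(1+\sqrt{q\epsilon}).\tag{6}$$

Now let $\mathcal J\subseteq\mathcal I$ be a closed interval on which $\|\cdot\|_{L^1(\mathcal J)}\le C\|\cdot\|_{L^2(\tau)}$. For each integer $l\ge1$, the Gagliardo–Nirenberg inequality and Cauchy's estimates give

$$\max_{\mathcal J}|F|\le C_l\|F\|_{L^1(\mathcal J)}^{l/(l+1)}\|F\|_{C^l(\mathcal J)}^{1/(l+1)}\le C_l'\,\epsilon^{l/(2l+2)}\mathcal M^{1/(l+1)}.$$

Let $\beta_0\in(0,1)$ be the harmonic measure of $\partial\mathcal U$ in $\mathcal U\setminus\mathcal J$, seen from $-\lambda$. The two-constants theorem (Ransford, 1995, Theorem 4.3.7) gives

$$1=|F(-\lambda)|\le\big(\max_{\mathcal J}|F|\big)^{1-\beta_0}\mathcal M^{\beta_0}.$$

Define $\beta$ by $1-\beta=(1-\beta_0)l/(l+1)$. Combining the two displays yields $1\le C\epsilon^{1-\beta}\max\{1,q\epsilon\}^{\beta}$, and hence $\epsilon\ge c_0q^{-\beta}$. Since $l$ is arbitrary,

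$$\mathcal E_n(q)\ge c_0(\beta)\,q^{-\beta}\qquad\text{for every }\beta>\beta_0.\tag{7}$$

### C.2 Proof of Theorem 3.3

*(i)* Take $r(h)=v(-\lambda)^\top v(h)/\Phi_n^2$. Then $r(-\lambda)=1$ and $\int r^2d\tau=\Phi_n^{-2}$. On $\mathcal I$ we have $|r|\le\Lambda_n/\Phi_n<1$. Hence

$$\Delta\le\frac{\gamma}{(\Phi_n-\Lambda_n)^2}<1.$$

If $r=1$ at a head eigenvalue, add a small multiple of $h+\lambda$ to $r$. This preserves $r(-\lambda)=1$ and the strict inequalities. Theorem 3.1 then applies.

*(ii)* Choose $\sigma$ strictly between $\max\{\Phi_n,\Lambda_n\}$ and $\sqrt\gamma-\Lambda_n$. The zeros of each $v_a$ lie in $\mathcal I$, so $|v|$ is nonincreasing on $(-\infty,\underline h]$. Thus $[-\lambda,\bar h]\subset\Omega$, and a neighbourhood $\mathcal U$ as in Section C.1 exists.

Suppose that $q\,\mathcal E_n(q)$ stays bounded along a sequence $q\to\infty$. For each such $q$, choose rules with limiting loss $O(1/q)$. By (6), the resulting functions $F_q$ are uniformly bounded on $\mathcal U$ and tend to zero in $L^2(\tau)$. Montel's theorem gives a holomorphic limit point that vanishes on the infinite compact set $\operatorname{supp}\tau$. It must vanish on all of $\mathcal U$, which contradicts $F_q(-\lambda)=1$.

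*(iii)* Take $\mathcal J$ inside the interval in the hypothesis and apply (7). □

### C.3 Proof of Theorem 3.4

Map $\mathcal I$ affinely onto $[-1,1]$. Then $-\lambda$ lies on the Bernstein ellipse with parameter $\varrho$.

*Step 1: lower bound.* Choose $R>\varrho$ and $\sigma$ with $\Lambda_nR^n<\sigma<\sqrt\gamma-\Lambda_n$. Let $\mathcal U$ be the interior of the Bernstein ellipse with parameter $R$. By Bernstein's lemma, a polynomial of degree at most $n$ is bounded on $\overline{\mathcal U}$ by $R^n$ times its maximum modulus on $\mathcal I$. Applying this to $\xi^*v$ for all complex unit vectors $\xi$ gives $\overline{\mathcal U}\subset\Omega$.

The density hypothesis and Cauchy–Schwarz allow $\mathcal J=\mathcal I$. The Joukowski map identifies $\mathcal U\setminus\mathcal I$ with the annulus of radii $1$ and $R$, so $\beta_0=\log\varrho/\log R$. Apply (7) with $R^n$ close enough to $\sqrt\gamma/\Lambda_n-1$.

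*Step 2: a polynomial response.* Let $T_J$ be the Chebyshev polynomial of degree $J$. Let $r$ be $T_n$ transplanted to $\mathcal I$, and put $r_*=r(-\lambda)$. Then $|r_*|\le\varrho^n<\sqrt\gamma$, and $|T_J(r_*)|\ge\varrho^{nJ}/2$ because $T_J\circ T_n=T_{nJ}$. Define the polynomials

$$p(h)=\frac{r_*-r(h)}{h+\lambda},\qquad\varphi_J(u)=\frac{1-T_J(u)/T_J(r_*)}{r_*-u}.$$

On $\mathcal I$ they satisfy

$$\big|1-(h+\lambda)\,p(h)\,\varphi_J(r(h))\big|\le2\varrho^{-nJ}.$$

*Step 3: a filter with this response.* Put $R_1=2\sqrt\gamma+3$. On the circle $|u|=\sqrt\gamma+5/4$,

$$\Delta(u)\le\frac{\gamma}{(\sqrt\gamma+1/4)^2}<1,\qquad|T_J(u)|\le\big(|u|+\sqrt{|u|^2+1}\big)^J\le R_1^J.$$

Hence $|\varphi_J|\le3R_1^J\varrho^{-nJ}$ on the circle. Its image under $\psi$ meets the real axis only at the images of its two real points. By Lemma A.1, fixed open intervals around these images carry no mass of $\nu_t$ for $|t|\le1$. Outside these intervals define

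$$f_J(x)=\frac1{2\pi\mathrm i}\oint\frac{\varphi_J(u)}{\psi(u)-x}\,du,$$

and interpolate linearly inside them. This function is real and continuous, and $\|f_J\|_\infty\le CR_1^J\varrho^{-nJ}$ with $C$ independent of $J$. By (4) and Cauchy's formula, $\int f_J\,d\nu_t=\varphi_J(t)$.

*Step 4: averaging.* Use the worker (1) with $r$, $p$ and $f_J$. As in Section A.2, its mean is diagonal, with entries $p(h_i)\varphi_J(r(h_i))+o(1)$ on the tail. The head has vanishing weight in the isotropic model. Since $\|M\|\le C\|f_J\|_\infty\|S\|^2$,

$$\mathcal E_n(q)\le C\varrho^{-2nJ}\big(1+R_1^{2J}/q\big).$$

The choice $J=\lfloor\log q/(2\log R_1)\rfloor$ gives $\mathcal E_n(q)\le Cq^{-\beta_-}$. □
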